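# Minimax Rates for Stochastic Optimization under Local Strong Convexity in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Qu, Xu & Ong (2016) proved an $O(\ln T/T)$ rate for three stochastic optimization algorithms on convex Lipschitz losses whose expectation is *locally strongly convex*, meaning that the strong convexity inequality holds at the optimal solution. We determine how far this fast rate extends beyond the Euclidean norm. For every norm on $\mathbb R^d$ and every sample size $T\ge2$, the minimax expected excess risk under this assumption is $\tau_T^2L^2/(\beta T)$, up to universal constants. Here $L$ is the Lipschitz constant, $\beta$ is the convexity parameter, and $\tau_T$ is the type 2 constant of the dual norm, computed with at most $T$ vectors of the dual unit ball. The lower bound holds for all estimators, including those that see each sampled loss in full. In contrast, if the expected loss is strongly convex on a *neighborhood* of the optimum, the factor $\tau_T^2$ disappears in every norm, at the cost of a remainder that is exponentially small in $\sqrt T$ for a fixed neighborhood.

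## 1. Introduction

Losses used in learning, such as the squared loss and the logistic loss, are rarely strongly convex on a single observation. Their curvature appears only after taking expectations, and often only near the solution. Qu et al. (2016) showed that this is enough in the Euclidean norm. If the expected loss satisfies the strong convexity inequality at the single point $w^*$, then online proximal gradient, a modified dual averaging method and a stochastic ADMM all converge at the rate $O(\ln T/T)$. They point out that their condition is weaker than strong convexity on a neighborhood of $w^*$. They also remark that their analysis of the proximal gradient method extends to Bregman divergences.

These remarks raise two questions. In which geometries does the one-point condition give a fast rate? And is anything lost by passing from a neighborhood to a single point?

This paper answers both questions for convex Lipschitz losses. Our main result is a lower bound. In every norm, the one-point condition forces an excess risk of order $\tau_T^2L^2/(\beta T)$ on every estimator (Theorem 1). An average of empirical risk minimizers attains this order in expectation (Theorem 2). A family of norms therefore admits a uniform $O(L^2/(\beta T))$ rate exactly when the dual norms have uniformly bounded type 2 constants. In $\ell_\infty^d$ with $d\ge T$, the worst-case error does not decrease at all.

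Under strong convexity on a neighborhood, the leading term of the same estimator's risk has no dependence on the norm (Theorem 3). The two notions of local strong convexity thus lead to different minimax rates.

We now place these results in the literature. In the Euclidean norm, the logarithm can be removed (Rakhlin et al., 2012; Hazan & Kale, 2014), and the order $1/T$ is optimal (Agarwal et al., 2012). In other norms, restarted methods attain $O(1/T)$ with a constant that depends on a prox-function (Juditsky & Nesterov, 2014). The best prox-functions are governed by martingale type (Srebro et al., 2011).

Empirical risk minimization has a fast rate for strongly convex losses (Shalev-Shwartz et al., 2009) and for linear prediction with a strongly convex expected objective (Sridharan et al., 2008). For general convex losses it incurs a dimension-dependent cost (Feldman, 2016; Carmon et al., 2023). Yang & Yuan (2026) study local minimax risk for linear objectives. We know of no earlier result that determines the rate under the one-point condition in every norm.

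The usual lower bound constructions use a cube, that is, $m$ vectors in the dual unit ball with $\|\sum a_ig_i\|_*\ge\alpha\sum|a_i|$. Their strength is measured by $\alpha\sqrt m$. The best cube recovers $\tau_T$ up to logarithmic factors (Mendelson & Vershynin, 2002), but not up to a constant, because there is a space of infratype 2 that lacks type 2 (Talagrand, 2004). Our construction uses many scales at once. It combines the trees behind the majorizing measure theorem (Talagrand, 1987; 2014) with the soft covering method of information theory (Wyner, 1975; Han & Verdú, 1993).

Our estimator is a form of bagging (Breiman, 1996). Its analysis is related to the stability bounds of Soloff et al. (2024) and to results on classification by Larsen (2023) and Montasser (2026).

## 2. Problem setup and notations

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm. The problem is

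$$\min_{w\in\Omega}G(w):=F(w)+r(w),\qquad F(w):=E_{z\sim P}f(w,z),\tag{1}$$

and $w^*$ denotes a minimizer. An *estimator* is a possibly randomized map from $T$ independent samples of $P$ to a point $\hat w\in\Omega$. It may depend on the norm and on $\Omega,r,f,L,\beta$, but not on $P$.

**Assumption 1.**

- The set $\Omega$ is convex and compact, and $r$ is convex and continuous on it. Each $f(\cdot,z)$ is convex on an open convex set containing $\Omega$, on which $F$ is finite.
- There are subgradients with $\|f'(w,z)\|_*\le L$ for all $w\in\Omega$ and all $z$.
- $F$ is *locally strongly convex*: it is differentiable at $w^*$, and for all $w\in\Omega$,
$$F(w)-F(w^*)\ge\langle\nabla F(w^*),w-w^*\rangle+\tfrac\beta2\|w-w^*\|^2 .$$

For the Euclidean norm, this is the assumption of Qu et al. (2016). All selections of subgradients and minimizers are taken to be measurable. The minimax risk is

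$$\mathcal M_T:=\sup_{\Omega,r,f}\ \inf_{\hat w}\ \sup_P\ E\,G(\hat w)-G(w^*),$$

where $P$ ranges over the distributions for which Assumption 1 holds. With independent uniform signs $\sigma_i$, define

$$\tau_T^2:=\max_{1\le m\le T}\ \max_{\|g_i\|_*\le1}\ \frac1m\,E\Big\|\sum_{i=1}^m\sigma_ig_i\Big\|_*^2 .$$

We make three remarks.

1. Optimality of $w^*$ gives $\langle\nabla F(w^*),w-w^*\rangle+r(w)-r(w^*)\ge0$. Hence Assumption 1 implies
$$G(w)-G(w^*)\ge\tfrac\beta2\|w-w^*\|^2\quad\text{for all }w\in\Omega.\tag{2}$$

2. We always have $1\le\tau_T\le\sqrt T$, and $\tau_T=1$ for the Euclidean norm. The supremum $\sup_T\tau_T$ is within a universal factor of the usual type 2 constant of $\|\cdot\|_*$. This follows by repeating vectors and applying the central limit theorem.

3. We use the following standard facts (see Ledoux & Talagrand, 1991). Here $y$ is a standard Gaussian vector.
   - *Concentration.* An $s$-Lipschitz function of $y$ exceeds its mean by $u$ with probability at most $e^{-u^2/(2s^2)}$.
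   - *Sudakov's inequality.* If $p_1,\dots,p_N$ have mutual Euclidean distances at least $s$, then $E\max_i\langle y,p_i\rangle\ge cs\sqrt{\ln N}$.
   - *Comparison of averages.* We have $E\|\sum y_ig_i\|_*\ge\sqrt{2/\pi}\,E\|\sum\sigma_ig_i\|_*$. Also $E\|\sum\sigma_ig_i\|_*^2\le2(E\|\sum\sigma_ig_i\|_*)^2$ (Latała & Oleszkiewicz, 1994).

The letters $c$ and $C$ denote positive universal constants.

## 3. Lower bound

This section states the lower bound and then proves it through four lemmas.

### 3.1. Lower bound in every norm

**Theorem 1.** *Fix any norm on $\mathbb R^d$, any $T\ge1$ and $L,\beta>0$. Let $\Omega=\{w:\|w\|\le R\}$, where*
$$\frac{\tau_TL}{100\beta\sqrt T}\le R\le\frac L{8\beta},$$
*and let $r=0$. There is a differentiable loss $f$ on a finite sample space with the following property. For every estimator $\hat w$, there is a distribution $P$ satisfying Assumption 1 under which, with probability at least $1/4$,*
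$$G(\hat w)-G(w^*)\ge c\,\frac{\tau_T^2L^2}{\beta T}.$$

The range of $R$ is never empty, since $\tau_T\le\sqrt T$. The loss depends on $T$, and we make no attempt to optimize $c$.

### 3.2. Roadmap of the proof

A random linear objective on a ball is hard to minimize. However, distant points may nearly tie for the optimum, and Assumption 1 forbids this. We need a set of candidates in which the winner beats *every* competitor by a margin proportional to their squared distance, while the data do not reveal the winner.

Lemma 1 converts such candidates into a problem satisfying Assumption 1. Lemma 2 extracts a tree from the unit ball. Lemma 3 bounds the information in the data. Lemma 4 thins the tree at random, leaving few enough competitors to create the margin and enough to hide the winner.

Let $(w_v)$ be a finite family of points with $\|w_v\|\le R/4$, whose indices are partitioned into *groups*, and let $\Delta>0$. Call a pair $(\mu,v)$ *admissible* if $\|\mu\|_*\le L/6$ and

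$$\begin{aligned}\langle\mu,w_v-w_{v'}\rangle&\ge2\beta\|w_v-w_{v'}\|^2&&\text{for all }v',\\ \langle\mu,w_v-w_{v'}\rangle&\ge\Delta&&\text{for all }v'\text{ outside the group of }v.\end{aligned}\tag{3}$$

**Lemma 1.** *Let $\Omega$ be the ball of radius $R\le L/(8\beta)$. There is a differentiable convex function $F_0$ with $\|\nabla F_0\|_*\le L/2$ such that the following hold.*

*(a) For every admissible $(\mu,v)$, the function $F=F_0-\langle\mu,\cdot\rangle$ is locally strongly convex on $\Omega$ with parameter $\beta$.*

*(b) Let $O_j$ be the set of $w\in\Omega$ such that $F(w)-\min_\Omega F<\Delta/2$ for some admissible $(\mu,v)$ with $v$ in group $j$. Then the relatively open sets $O_j$ are disjoint.*

*Proof.* Let $K$ be the convex hull of the points $w_v$, and let $H(u)=\frac L2\min_{x\in K}\|u-x\|$. Define

$$F_0(w)=\min_u\Big\{H(u)+\frac{|w-u|^2}{2h}\Big\}.$$

Choose $h>0$ so small that $|x|^2/(2h)\ge\beta\|x\|^2$ for all $x$, and $\|hg\|\le R/12$ whenever $\|g\|_*\le L$. The Moreau envelope $F_0$ is convex and differentiable. If $u_w$ is the minimizer above, then $\nabla F_0(w)=(w-u_w)/h\in\partial H(u_w)$. This gives the gradient bound.

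Fix an admissible pair, and put $\psi(u)=H(u)-\langle\mu,u-w_v\rangle$. For each $u$, fix a nearest point $\bar u=\sum_{v'}q_{v'}w_{v'}$ of $K$, with convex weights that do not depend on the pair. Then

$$\psi(u)\ge\tfrac L3\|u-\bar u\|+\sum_{v'}q_{v'}\langle\mu,w_v-w_{v'}\rangle\ge\tfrac L3\|u-\bar u\|+2\beta\|\bar u-w_v\|^2.\tag{4}$$

Thus $\psi\ge0=\psi(w_v)$. Completing the square shows that $F$ is minimized over $\mathbb R^d$ at $w^*=w_v+h\mu$, and that

$$F(w)-F(w^*)=\psi(u_w)+\frac{|w-u_w-h\mu|^2}{2h}.\tag{5}$$

The point $w^*$ is interior to $\Omega$, and $\nabla F(w^*)=0$.

For $w\in\Omega$, we have $\|u_w-\bar u_w\|\le R+R/12+R/4\le L/(6\beta)$. So (4) gives
$$\psi(u_w)\ge2\beta\|u_w-\bar u_w\|^2+2\beta\|\bar u_w-w_v\|^2\ge\beta\|u_w-w_v\|^2.$$
By (5), it follows that
$$F(w)-F(w^*)\ge\beta\|u_w-w_v\|^2+\beta\|w-u_w-h\mu\|^2\ge\tfrac\beta2\|w-w^*\|^2.$$
This proves (a).

If $F(w)-F(w^*)<\Delta/2$, then (3), (4) and (5) force the weights of $\bar u_w$ to put mass greater than $1/2$ on the group of $v$. At most one group has this property, which proves (b). □

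For a finite set $A\subset\mathbb R^n$, let $\omega(A)=E\max_{p\in A}\langle y,p\rangle$. The first half of the next proof is Talagrand's partitioning argument, which we include for completeness.

**Lemma 2.** *Let $Q\ge2$, and let $W$ be a finite subset of the Euclidean unit ball with $\omega(W)\ge1000\sqrt Q$. There is a finite rooted tree $\mathcal T$ whose nodes carry points $p_t\in W$. Each internal node $t$ has $N_t$ children and a scale $s_t>0$, and the following hold.*

*(a) The points of the children of $t$ lie within $2s_t$ of $p_t$, and are at least $s_t/16$ apart.*

*(b) The root has $\ln N_t\ge Q$. Each internal child $t'$ of a node $t$ has $\ln N_{t'}\ge Q\ln N_t$.*

*(c) Along every path from the root to a leaf, the numbers $b_t:=s_t\sqrt{\ln N_t}$ sum to at least $\omega(W)/(16\sqrt Q)$.*

*Proof.* Balls and distances in this proof are Euclidean. A *packing tree* on $A$ is a rooted tree of nested nonempty subsets of $A$. Each internal node $t$ has $N_t\ge2$ children and a scale $s_t$. Its set has diameter at most $2s_t$. The sets of its children have diameter at most $s_t/32$ and mutual distance at least $s_t/16$.

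The *size* of such a tree is the minimum of $\sum s_t\sqrt{\ln N_t}$ over paths from the root to a leaf. Let $\Phi(A)$ be the largest size, which is monotone in $A$. Let $\Phi_s(A)=\max_{x\in A}\Phi(A\cap B(x,s))$. We claim that every $A\subset W$ contained in a ball of radius $s$ satisfies

$$\omega(A)\le2\Phi(A)+2\Phi_{s/8}(A)+3s.\tag{6}$$

For small $s$, the set $A$ is a singleton and (6) is trivial. It therefore suffices to pass from $s/8$ to $s$.

Cover $A$ greedily. At step $i$, choose an uncovered point $x_i$ maximizing $\phi_i:=\Phi(A\cap B(x_i,s/64))$. Let $A_i$ be the uncovered part of $A\cap B(x_i,s/8)$. Then
$$\phi_1\ge\phi_2\ge\cdots,\qquad\Phi_{s/64}(A_i)\le\phi_i,\qquad\Phi(A_i)\le\Phi_{s/8}(A).$$
Joining the optimal trees on the first $i$ small balls under a root of scale $s$ gives $\Phi(A)\ge\phi_i+s\sqrt{\ln i}$. The induction hypothesis now yields
$$\omega(A_i)+2s\sqrt{\ln i}\le2\Phi_{s/8}(A)+2\Phi(A)+3s/8.$$

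Let $x_0$ be the center of the ball containing $A$. By concentration, $\max_{p\in A_i}\langle y,p-x_0\rangle$ exceeds $\omega(A_i)+2s\sqrt{\ln i}+su$ with probability at most $i^{-2}e^{-u^2/2}$. Summing over $i$ and integrating over $u\ge0$ gives
$$\omega(A)\le\max_i\big[\omega(A_i)+2s\sqrt{\ln i}\big]+2.1s.$$
This proves (6). In particular, $\Phi(W)\ge(\omega(W)-3)/4$.

Take an optimal packing tree on $W$. Its root has scale at most $32$. An internal child $t'$ of $t$ satisfies $s_{t'}/16\le s_t/32$, so scales at least halve at each step.

Going down the tree, call an internal node $t$ *active* if $\ln N_t\ge Q\ln N_{\bar t}$, where $\bar t$ is its nearest active ancestor. If it has no active ancestor, require $\ln N_t\ge Q$ instead. At every inactive internal node, keep one child and contract the edge. Choose $p_t$ arbitrarily in the set of each remaining node. Then (a) and (b) hold.

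On any path, the inactive nodes before the first active node contribute at most $64\sqrt Q$ to the size. Those between an active node $t$ and the next remaining node contribute at most $\sqrt Q\,b_t$. Hence the active nodes contribute at least
$$\frac{\Phi(W)-64\sqrt Q}{1+\sqrt Q}\ge\frac{\omega(W)}{16\sqrt Q}.\qquad\square$$

We next describe a Poisson version of the data. For $y\in\mathbb R^T$, put $y_i^\pm=\max(\pm y_i,0)$. Given $y$, let $Z=(Z_i^+,Z_i^-)_{i\le T}$ have independent Poisson entries with means $1+\eta y_i^\pm$.

**Lemma 3.** *For every $\epsilon\in(0,1)$, there is $\eta\in(0,1/100]$, independent of $T$, such that for standard Gaussian $y$ and every measurable $A\subset\mathbb R^T$,*
$$E\big[\Pr(y\in A\mid Z)^2\big]\le\Pr(y\in A)^{2-\epsilon}.$$

*Proof.* Put $\alpha=2/(2-\epsilon)\in(1,2)$, and let $\alpha'$ be the conjugate exponent. It suffices to show that $\varphi\mapsto E[\varphi(y)\mid Z]$ is a contraction from $L^\alpha$ to $L^2$. By Minkowski's inequality, this property is preserved under products. So we may assume $T=1$.

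Let $q$ be the law of two independent Poisson variables of mean one. Given $y$, the density of $Z$ with respect to $q$ is
$$k_\eta(y,z)=e^{-\eta|y|}(1+\eta y^+)^{z^+}(1+\eta y^-)^{z^-}.$$
For $\eta\le1$, we have $E_yk_\eta(y,z)\ge Ee^{-|y|}\ge1/3$. If $E\varphi=0$, Hölder's inequality gives

$$\|E[\varphi\mid Z]\|_2^2=\sum_zq(z)\frac{\big(E_y[\varphi(y)(k_\eta(y,z)-1)]\big)^2}{E_yk_\eta(y,z)}\le3\|\varphi\|_\alpha^2\sum_zq(z)\|k_\eta(\cdot,z)-1\|_{\alpha'}^2.$$

The last sum tends to zero with $\eta$, by dominated convergence. To check domination, let $\eta\le\eta_0:=1/(4\sqrt{\alpha'})$ and $n=z^++z^-$. Then $|k_\eta-1|\le(1+\eta_0|y|)^n$. Since $\|y\|_m\le\sqrt m$ for $m\ge1$, the squared $L^{\alpha'}$ norm of this bound is at most $(2+n/8)^n$. Finally, $\sum_n2^n(2+n/8)^n/n!<\infty$.

For small enough $\eta$, every $\varphi$ therefore satisfies
$$\|E[\varphi\mid Z]\|_2^2\le(E\varphi)^2+(\alpha-1)\|\varphi-E\varphi\|_\alpha^2\le\|\varphi\|_\alpha^2.$$
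The second inequality is the convexity inequality of Ricard & Xu (2016), valid for $1<\alpha\le2$. □

We now fix the constants. By Sudakov's inequality and Lemma 2(a), there is a universal $a\in(0,1]$ such that every internal node $t$ satisfies

$$E\max_{t'\text{ child of }t}\langle y,p_{t'}-p_t\rangle\ge4ab_t.\tag{7}$$

Put $\epsilon=a^2/32$, and take $\eta$ from Lemma 3.

A *code* over $\mathcal T$ is a finite rooted tree in which each node $u$ has a *type* $t(u)\in\mathcal T$. The root has the root type, and the leaves are exactly the nodes of leaf type. The type of a child of $u$ is a child of $t(u)$. Types may repeat. We abbreviate $p_{t(u)}$ and $b_{t(u)}$ to $p_u$ and $b_u$.

**Lemma 4.** *There is a universal $Q\ge2$ with the following property. Suppose $\mathcal T$ has points in $\mathbb R^T$ and satisfies Lemma 2(a) and (b). Then there are a code $\mathcal C$ over $\mathcal T$ and a joint law of a leaf $v^*\in\mathcal C$ and a vector $y\in\mathbb R^T$ such that the following hold.*

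*(a) With probability at least $3/4$, we have $\eta\sum_i|y_i|\le T$, and every edge $u\to u'$ of $\mathcal C$ satisfies*
$$\begin{aligned}\langle y,p_{u'}-p_u\rangle&\ge2ab_u&&\text{if the edge is on the path to }v^*,\\ \langle y,p_{u'}-p_u\rangle&\le ab_u&&\text{otherwise.}\end{aligned}\tag{8}$$

*(b) Every possibly randomized guess of the first edge on the path to $v^*$, based on $Z$, is correct with probability at most $1/4$.*

*Proof.* **Construction.** Each $y$ determines a greedy path in $\mathcal T$, which always moves to the child maximizing $\langle y,p_{t'}\rangle$. Let $A_t$ be the set of $y$ whose greedy path visits $t$, and let $\pi_t$ be its Gaussian measure.

Grow $\mathcal C$ at random. A node of internal type $t$ receives $M_t=\lceil N_t^{2\epsilon}\rceil$ children. Their types are independent, and equal $t'$ with probability $\pi_{t'}/\pi_t$. Choose $v^*$ by walking down $\mathcal C$, taking a uniform child at each step. Finally, draw $y$ from the Gaussian law conditioned on $A_{t(v^*)}$.

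The types along the walk form a Markov chain with transition probabilities $\pi_{t'}/\pi_t$. So, after averaging over $\mathcal C$, the vector $y$ is standard Gaussian, and the walk's types form its greedy path.

**Margins.** The same experiment can be generated in another order. To each internal $t\in\mathcal T$ with $\pi_t>0$, attach $M_t-1$ independent *decoy* children with their subtrees, grown by the rule above. Call the result $\mathcal T^+$. Draw a standard Gaussian $y$ independently of $\mathcal T^+$. Keep its greedy path and the decoys attached to that path, and shuffle siblings.

A node of type $t$ has at most $N_t^2$ children in $\mathcal T^+$. Let $D_t$ be the product of $N_{\bar t}$ over the strict ancestors $\bar t$ of $t$. By induction, $\sum_uD_{t(u)}^{-2}\le1$, where the sum is over the nodes at any one depth. For internal $t$ at depth $k$, Lemma 2(b) gives $D_t\le N_t^{2/Q}$ and $\ln N_t\ge Q^{k+1}$. Consequently, for every $\theta\ge8/Q$,

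$$\sum_{u\in\mathcal T^+\text{ internal, at depth }k}N_{t(u)}^{-\theta}\le\exp(-\theta Q^{k+1}/2).\tag{9}$$

By (7) and concentration, the best child of a node $t\in\mathcal T$ has increment below $2ab_t$ with probability at most $N_t^{-a^2/2}$.

Given $\mathcal T^+$, a decoy edge leaving a node of type $t$ has a centered Gaussian increment of variance at most $4s_t^2$. This increment exceeds $ab_t$ with probability at most $N_t^{-a^2/8}$. At most $M_t\le2N_t^{a^2/16}$ decoy edges leave the node.

Take $Q\ge128/a^2$, and apply a union bound with (9) at $\theta=a^2/16$. Markov's inequality handles the condition on $\sum_i|y_i|$. The event in (a) then fails with probability at most

$$\eta+3\sum_{k\ge0}\exp(-a^2Q^{k+1}/32).\tag{10}$$

**Hiding.** Let $\nu$ be the law of $Z$ when $y$ is standard Gaussian. For $\pi_t>0$, put $\ell_t(Z)=\Pr(y\in A_t\mid Z)/\pi_t$, computed under that law. This is the density of $Z$ given $y\in A_t$, with respect to $\nu$. Summing over the children $t'$ of $t$ with $\pi_{t'}>0$, we have

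$$\ell_t=\sum_{t'}\frac{\pi_{t'}}{\pi_t}\ell_{t'},\qquad\sum_{t'}\frac{\pi_{t'}}{\pi_t}E_\nu\ell_{t'}^2\le\frac1{\pi_t}\sum_{t'}\pi_{t'}^{1-\epsilon}\le N_t^\epsilon\pi_t^{-\epsilon}.\tag{11}$$

The inequalities follow from Lemma 3 and concavity.

Given $\mathcal C$, let $\bar\ell_u$ be the density of $Z$ conditional on the walk visiting $u$. For internal $v$, define
$$e_v=\frac1{M_{t(v)}}\sum_{v'\text{ child of }v}\ell_{t(v')}-\ell_{t(v)}.$$
At a leaf, $\bar\ell_u=\ell_{t(u)}$. At an internal node, $\bar\ell_u$ is the average of its values at the children. Telescoping gives
$$\bar\ell_u-\ell_{t(u)}=\sum_{v\text{ internal}}\Pr(\text{the walk from }u\text{ visits }v\mid\mathcal C)\,e_v.$$

Let $u_1,\dots,u_M$ be the children of the root. Let $q_v$ be the probability, given $\mathcal C$, that the walk from the root visits $v$. The best guess in (b) succeeds with probability

$$\frac1ME_\nu\max_j\bar\ell_{u_j}\le\frac1ME_\nu\Big(\sum_j\ell_{t(u_j)}^2\Big)^{1/2}+\sum_{v\text{ internal, not the root}}q_vE_\nu|e_v|.\tag{12}$$

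Now average over $\mathcal C$. The type $t$ of $v$ and the weight $q_v$ are determined before the children of $v$ are drawn. Conditionally on them, $e_v$ is an average of $M_t$ independent centered terms. By (11), the conditional mean of $E_\nu|e_v|$ is at most
$$\big(N_t^\epsilon\pi_t^{-\epsilon}/M_t\big)^{1/2}\le(N_t\pi_t)^{-\epsilon/2}.$$
The same expression at the root bounds the mean of the first term in (12). Also $E\sum_{v:\,t(v)=t}q_v=\pi_t$. By Hölder's inequality at each depth and (9) at $\theta=1$, the mean of (12) is at most

$$\sum_{t\text{ internal}}\pi_t^{1-\epsilon/2}N_t^{-\epsilon/2}\le\sum_{k\ge0}\Big(\sum_{t\text{ internal, at depth }k}N_t^{-1}\Big)^{\epsilon/2}\le\sum_{k\ge0}\exp(-\epsilon Q^{k+1}/4).\tag{13}$$

For a large universal $Q$, the bounds (10) and (13) add up to at most $1/4$. Some realization of $\mathcal C$ therefore satisfies both (a) and (b). □

*Proof of Theorem 1.* Fix $Q$ as in Lemma 4, and write $\tau=\tau_T$.

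**Case 1: $\tau<3000\sqrt Q$.** Choose $x$ and $g$ with $\|x\|=\|g\|_*=\langle g,x\rangle=1$. Put $\theta=1/(4\sqrt T)$ and $\delta=L\theta/(100\beta)$. Take the two candidates $w_\pm=\pm\delta x$, in different groups. Their norms are at most $R/4$, and the pairs $(\pm\frac{L\theta}2g,\pm)$ are admissible with $\Delta=L\theta\delta=L^2/(1600\beta T)$.

Let $f(w,z)=F_0(w)-\frac L2z\langle g,w\rangle$, where $z\in\{-1,1\}$ has mean $\pm\theta$. By Pinsker's inequality, the two laws of the sample are within total variation distance $1/2$. By Lemma 1(b), under one of them the excess risk is at least $\Delta/2$ with probability at least $1/4$. This suffices because $\tau$ is bounded by a universal constant.

**Case 2: $\tau\ge3000\sqrt Q$.** Take $m$ vectors attaining the maximum that defines $\tau$. Repeat each $\lfloor T/m\rfloor$ times and pad with zeros, to obtain $g_1,\dots,g_T$. By the comparison of averages,
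$$\frac1{\sqrt T}\,E\Big\|\sum_{i\le T}y_ig_i\Big\|_*\ge\frac\tau{\sqrt{2\pi}}.$$

The map $p(x)=(\langle g_i,x\rangle/\sqrt T)_{i\le T}$ sends the unit ball of $\|\cdot\|$ into the Euclidean unit ball. Its image contains a finite set $W$ with $\omega(W)\ge\tau/3$. Apply Lemmas 2 and 4 to $W$. For each node $u$ of the code, choose $x_u$ with $\|x_u\|\le1$ and $p(x_u)=p_u$.

*The candidates.* Give the root the budget $\Lambda=B:=\tau/(48\sqrt Q)$. For an edge $u\to u'$, put
$$\Lambda_{u'}=\max(\Lambda_u-b_u,0),\qquad\lambda_u=\frac{\Lambda_u^2-\Lambda_{u'}^2}{2b_u}\in[\Lambda_{u'},\Lambda_u].$$
The weights $\lambda_u$ are nonincreasing along each path. By Lemma 2(c), the budget is zero at every leaf. For a leaf $v$, define
$$\xi_v=\sum_{u\to u'\text{ on the path to }v}\lambda_u(x_{u'}-x_u).$$

Consider the part of this sum from a node $u$ downward. By summation by parts, its norm is at most $2\Lambda_u$. The products $\lambda b$ over its edges telescope to $\Lambda_u^2/2$.

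Call $(v^*,y)$ *good* if the event in Lemma 4(a) holds. For a good pair, let $v\ne v^*$ be a leaf, and let $u$ be the last common ancestor of $v$ and $v^*$. Then (8) gives

$$\|\xi_{v^*}-\xi_v\|\le4\Lambda_u,\qquad\langle y,p(\xi_{v^*}-\xi_v)\rangle\ge\frac a2\Lambda_u^2\ge\frac a{32}\|\xi_{v^*}-\xi_v\|^2.\tag{14}$$

Group the leaves according to their first edge, and set
$$\kappa=\frac{L\eta}{6\sqrt T},\qquad\delta=\frac{a\kappa}{64\beta},\qquad w_v=\delta\xi_v,\qquad\Delta=\frac{a\kappa\delta B^2}2.$$
Then $\|w_v\|\le2\delta B\le R/4$, and $\Delta$ is a universal multiple of $\tau^2L^2/(\beta T)$.

*The loss.* Take $F_0$ from Lemma 1. On the sample space $\{1,\dots,T\}\times\{+,-\}$, define
$$f(w,(i,\pm))=F_0(w)\mp\tfrac L2\langle g_i,w\rangle,\qquad P_y(i,\pm)=\frac{1+\eta y_i^\pm}{S_y},$$
where $S_y=2T+\eta\sum_i|y_i|$. These losses are convex and differentiable, with gradients of dual norm at most $L$. Their expectation is $F_0-\langle\mu_y,\cdot\rangle$, where
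$$\mu_y=\frac{L\eta}{2S_y}\sum_iy_ig_i.$$

For a good pair, $\|\mu_y\|_*\le L/6$. Moreover, $\langle\mu_y,x\rangle=\kappa_y\langle y,p(x)\rangle$ with $\kappa_y=L\eta\sqrt T/(2S_y)\ge\kappa$. By (14), the pair $(\mu_y,v^*)$ is admissible. Hence $P_y$ satisfies Assumption 1.

*The error.* Draw $(v^*,y)$ as in Lemma 4. Given $y$, draw an infinite sample from $P_y$ and an independent Poisson number $N$ of mean $S_y$. The counts of the first $N$ observations have the law of $Z$. Given these counts, the order of the observations is uniform. Since $S_y\ge2T$, Chebyshev's inequality gives $\Pr(N<T)\le2/T$.

When $N\ge T$, run the estimator on the first $T$ observations, and guess group $j$ if $\hat w\in O_j$. This is a randomized guess based on $Z$. By Lemma 1(b), it is correct whenever the pair is good, $N\ge T$, and the excess risk is below $\Delta/2$. Therefore
$$\Pr\big(\text{the pair is good and }G(\hat w)-G(w^*)\ge\Delta/2\big)\ge\frac34-\frac14-\frac2T\ge\frac14,$$
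where we used $T\ge\tau^2\ge8$. Some good pair then gives the required distribution. □

## 4. Averaged empirical risk minimization

We now describe an estimator that matches Theorem 1. Let $k=\lfloor T/2\rfloor$. For each set $A$ of $k$ sample indices, use one fixed rule to select
$$v_A\in\arg\min_{w\in\Omega}\ \frac1k\sum_{i\in A}f(w,z_i)+r(w).$$
For $|I|\ge k$, let $w_I$ be the average of $v_A$ over all $k$-subsets of $I$. The estimator is $\hat w=w_{[2k]}$, where $[N]=\{1,\dots,N\}$.

This estimator does not use $L$, $\beta$ or the norm. It averages exponentially many minimizers, and we claim only a statistical guarantee for it.

Put $\mathcal E_N=E\,G(w_{[N]})-G(w^*)$, and define
$$\Psi(\mu)=\max_{w\in\Omega}\big\{\langle\mu,w-w^*\rangle-G(w)+G(w^*)\big\},\qquad\Gamma(m)=\max_{\|g_j\|_*\le L}E\,\Psi\Big(\frac8m\sum_{j=1}^m\sigma_jg_j\Big).$$

**Lemma 5.** *Suppose the first two items of Assumption 1 hold. If $k\le N-m<N\le2k$, then*
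$$\mathcal E_N\le\tfrac12\mathcal E_{N-m}+\tfrac12\Gamma(m).$$

*Proof.* Write $w=w_{[N]}$ and $w^{-i}=w_{[N]\setminus\{i\}}$. Let $w^{+i}$ be the average of $v_A$ over the $k$-subsets of $[N]$ that contain $i$. Then
$$w=\frac1N\sum_iw^{-i},\qquad w^{-i}-w^{+i}=\frac Nk(w^{-i}-w).$$

By convexity, $\frac1N\sum_if(w^{+i},z_i)+r(w)$ is at most the average over $A$ of the minimal empirical objective. Each minimum is at most the corresponding value at $w^*$. So this quantity has expectation at most $G(w^*)$.

Put $g_i=f'(w^{-i},z_i)$. Since $w^{-i}$ is independent of $z_i$,
$$E\,F(w)\le\frac1N\sum_iE\,f(w^{-i},z_i)\le\frac1N\sum_iE\big[f(w^{+i},z_i)+\langle g_i,w^{-i}-w^{+i}\rangle\big].$$
Combining these bounds, and using $\mathcal E_N\ge0$ and $N/k\le2$, we obtain

$$\mathcal E_N\le\frac2N\sum_iE\langle g_i,w^{-i}-w\rangle.\tag{15}$$

Let $S$ be an independent uniform $m$-subset of $[N]$, and put
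$$\zeta=\frac1m\sum_{i\in S}g_i-\frac1N\sum_{i\le N}g_i.$$
Condition on the data. Then $\zeta$ has mean zero. The mean of $w_{[N]\setminus S}$ is $w$, and its mean given $i\in S$ is $w^{-i}$. Hence the right side of (15) equals
$$2E\langle\zeta,w_{[N]\setminus S}-w^*\rangle\le\tfrac12\mathcal E_{N-m}+\tfrac12E\,\Psi(4\zeta).$$

It remains to compare with sampling with replacement, as in Hoeffding (1963). Draw $m$ indices with replacement, and complete them at random to an $m$-set $S$. By symmetry, the conditional mean of the sampled average of the $g_i$, given $S$, is their average over $S$. Since $\Psi$ is convex, Jensen's inequality followed by symmetrization gives $E\Psi(4\zeta)\le\Gamma(m)$. □

We also need a crude bound. Optimality of $v_A$ gives $r(v_A)-r(w^*)\le L\|v_A-w^*\|$, and so

$$G(v_A)-G(w^*)\le2L\|v_A-w^*\|.\tag{16}$$

For an integer $0\le J\le k/4$, set $m_j=\lceil k/(4j^2)+k/(4J)\rceil$ for $1\le j\le J$. These numbers sum to at most $k$. Iterating Lemma 5 gives

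$$\mathcal E_{2k}\le2^{-J}\max_{k\le N\le2k}\mathcal E_N+\sum_{j=1}^J2^{-j}\Gamma(m_j),\qquad\text{and}\qquad\sum_{j=1}^J\frac{2^{-j}}{m_j}\le\frac{24}k.\tag{17}$$

**Theorem 2.** *Under Assumption 1, in any norm and for $T\ge2$, the estimator above satisfies $E\,G(\hat w)-G(w^*)\le C\tau_T^2L^2/(\beta T)$. Consequently,*
$$c\,\frac{\tau_T^2L^2}{\beta T}\le\mathcal M_T\le C\,\frac{\tau_T^2L^2}{\beta T}.$$

*Proof.* By (2), we have $\Psi(\mu)\le\|\mu\|_*^2/(2\beta)$. Thus $\Gamma(m)\le32\tau_T^2L^2/(\beta m)$ for $m\le T$. By (2) and (16), every $v_A$ has excess risk at most $8L^2/\beta$, and convexity gives $\mathcal E_N\le8L^2/\beta$. Apply (17) with $J=\lfloor k/4\rfloor$. The lower bound is Theorem 1. □

## 5. Strong convexity in a neighborhood

The factor $\tau_T^2$ arises because Assumption 1 constrains $F$ only relative to one point. With curvature throughout a neighborhood, the same estimator avoids this factor.

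**Theorem 3.** *Suppose the first two items of Assumption 1 hold, in any norm, and let $T\ge2$. Let $\hat w$ be the estimator of Section 4.*

*(a) If $F$ is $\gamma$-strongly convex on $\Omega$, then*
$$E\,G(\hat w)-G(w^*)\le\frac{CL^2}{\gamma T}.$$

*(b) Suppose $F$ is $\gamma$-strongly convex on $\{w\in\Omega:\|w-w^*\|\le\rho\}$, where $0<\rho\le L/\gamma$. If $\Omega$ has diameter $D$, then*
$$E\,G(\hat w)-G(w^*)\le\frac{CL^2}{\gamma T}+CLD\exp\Big(-\frac{c\gamma\rho\sqrt T}L\Big).$$

*Proof.* Let $\Omega_0$ be the set on which $F$ is assumed strongly convex. Define $\Psi_0$ like $\Psi$, with the maximum restricted to $\Omega_0$, and let $w^*+u_\mu$ be the maximizer. For $w^*+u\in\Omega_0$, strong convexity gives
$$\langle\mu,u\rangle-G(w^*+u)+G(w^*)\le\Psi_0(\mu)-\tfrac\gamma2\|u-u_\mu\|^2.$$
Taking $u=0$ gives the first inequality below. Adding $\langle\mu',u\rangle$ and maximizing gives the second:

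$$\Psi_0(\mu)\ge\tfrac\gamma2\|u_\mu\|^2,\qquad\Psi_0(\mu+\mu')\le\Psi_0(\mu)+\langle\mu',u_\mu\rangle+\frac{\|\mu'\|_*^2}{2\gamma}.\tag{18}$$

Let $\mu=\frac8m\sum_{j\le m}\sigma_jg_j$, with $\|g_j\|_*\le L$. Start from $\Psi_0(0)=0$ and add the terms one at a time in (18). The linear terms have mean zero, so
$$E\,\Psi_0(\mu)\le\frac{32L^2}{\gamma m}.$$
In case (a), $\Psi=\Psi_0$ and (2) holds with $\gamma$ in place of $\beta$. We conclude as in Theorem 2.

For (b), put $Y=\sqrt{2\Psi_0(\mu)/\gamma}$. By (18), $Y$ is $(1/\gamma)$-Lipschitz in $\mu$, so changing one sign changes it by at most $16L/(\gamma m)$. Also $EY\le8L/(\gamma\sqrt m)$. The bounded differences inequality gives
$$\Pr(Y\ge\rho)\le2\exp\Big(-\frac{m\gamma^2\rho^2}{512L^2}\Big).$$
Indeed, the bound is trivial if $m\gamma^2\rho^2<256L^2$, and otherwise $EY\le\rho/2$.

If $Y<\rho$, then $\|u_\mu\|<\rho$. The restricted maximizer is then a local maximizer over $\Omega$, and hence a global one. So $\Psi(\mu)=\Psi_0(\mu)$ in this case. Since $\Psi(\mu)\le8LD$ always,
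$$\Gamma(m)\le\frac{32L^2}{\gamma m}+16LD\exp\Big(-\frac{m\gamma^2\rho^2}{512L^2}\Big).$$

By (16), we have $\mathcal E_N\le2LD$. Put $x=\gamma\rho\sqrt k/L\le\sqrt k$, and take $J=\lfloor x/4\rfloor$ in (17). Each $m_j$ is at least $k/x$, so $m_j\gamma^2\rho^2/L^2\ge x$. Therefore
$$\mathcal E_{2k}\le2^{1-\lfloor x/4\rfloor}LD+\frac{768L^2}{\gamma k}+16LDe^{-x/512}.\qquad\square$$

## 6. Examples

We illustrate the results on the $\ell_p$ norms. Write $q=p/(p-1)$, and let $\asymp$ denote equality up to universal constants.

**Corollary 1.** *For the norm of $\ell_p^d$, with $d,T\ge2$,*
$$\mathcal M_T\asymp\frac{L^2}{\beta T}\times\begin{cases}\min\{T,\ q,\ \ln d\},&1\le p\le2,\\ \min\{T,\ d\}^{1-2/p},&2\le p\le\infty.\end{cases}$$

*Proof.* By Theorem 2, it suffices to recall the standard evaluation of $\tau_T$.

Let $p\le2$. The space $\ell_q$ has type 2 constant at most $\sqrt{q-1}$. When $q>2+\ln d$, the norm of $\ell_q^d$ is within a factor $e$ of that of $\ell_{2+\ln d}^d$. Together with $\tau_T^2\le T$, this gives the upper bound. For the lower bound, put $m=\lfloor\min\{T,q,\log_2d\}\rfloor$ and $g_i=2^{-m/q}(s_i)_{s\in\{\pm1\}^m}$. These are unit vectors, and every signed sum of them has norm at least $m/2$.

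Let $p\ge2$. Comparison with $\ell_2$ gives $\tau_T^2\le d^{1-2/p}$. The type $q$ inequality in $\ell_q$ gives $\tau_T^2\le2T^{1-2/p}$. The first $\min\{T,d\}$ coordinate vectors give the matching lower bound. □

In $\ell_1^d$, a bound of order $L^2\ln T/(\beta T)$ is therefore impossible when $\min\{T,\ln d\}$ is much larger than $\ln T$. For $p>2$ and $d\ge T$, the rate is $T^{-2/p}$.

The two notions of local strong convexity can also be separated on the same domain. Take the $\ell_\infty^d$ ball of radius $L/(8\beta d)$, and let $T\ge d^3$. Under the one-point condition, Theorem 1 forces an excess risk of order $dL^2/(\beta T)$. If $F$ is $\beta$-strongly convex on this ball, as $\frac\beta2|w-w^*|^2$ is, Theorem 3(a) gives $CL^2/(\beta T)$.

## 7. Conclusion

For convex Lipschitz losses with a locally strongly convex expectation, the minimax excess risk in every norm is of order $\tau_T^2L^2/(\beta T)$. This fixes the best rate that any extension of the results of Qu et al. (2016) to other norms can achieve under their assumption. Strong convexity on a neighborhood removes the geometric factor from the leading term.

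Our lower bound applies to all algorithms, while our upper bounds use an estimator that revisits the data. We do not determine the norms in which a one-pass subgradient method attains the same rates.
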